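# Lower Bounds on Hypothesis Size for Learning Decision Lists in Any Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample labeled by a $k$-DNF with $l$ terms can be fitted in polynomial time by a hypothesis of size $l$, up to logarithmic factors. Hancock, Jiang, Li and Tromp gave evidence that this fails for $k$-decision lists when the hypothesis must itself be a $k$-decision list, and they asked whether richer hypotheses help. We show that, under standard worst-case assumptions, it fails for every way of representing hypotheses.

Assume that for no $\delta>0$ does 3SAT with $v$ clauses have a randomized $2^{O(v^{1-\delta})}$-time algorithm. This follows from the randomized Exponential Time Hypothesis. Then for no $\epsilon>0$ can a polynomial-time algorithm fit all samples labeled by 1-decision lists of length $l$ on $n$ variables with efficiently evaluable hypotheses of $l^{2-\epsilon}2^{\log^{1-\epsilon}n}$ bits. This covers arbitrary circuits, and holds even if only 51% of the sample must be classified correctly. In our hard samples each example satisfies just three rules of the list. For such samples we give an algorithm achieving size $l^2$ up to logarithmic factors, so the exponent 2 is optimal for them. Assuming only that NP has no randomized quasi-polynomial algorithms, size $l\,2^{\log^\delta n}$ is unattainable for every $\delta<1$. The sample complexity of unrestricted learners remains open.

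## 1 Introduction

We study how far an efficient algorithm can compress a sample that is labeled by a short decision list. The input is a set of $m$ examples over $n$ Boolean attributes, classified without error by an unknown list of $l$ rules. The algorithm may return a hypothesis of any kind and is charged only for the number of bits in its description.

By Occam's razor [5], short consistent hypotheses give learning from few examples. For fixed $k$, greedy covering fits a $k$-DNF of $l$ terms with $O(l\log m\log n)$ bits [15]. Rivest's algorithm [22] fits a $k$-decision list in polynomial time, but its output can be far longer than the target. Hancock, Jiang, Li and Tromp [14] asked whether decision lists can be learned as efficiently as $k$-DNF. They proved that the shortest consistent $k$-decision list cannot be approximated within $2^{\log^\delta n}$, for any $\delta<1$, unless NP has quasi-polynomial algorithms. In their Section 3.3 they asked what happens with a broader hypothesis class, and they treated monotone lists.

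The question matters because Occam's razor does not care what form a hypothesis takes. A lower bound against lists leaves open that a short vote, tree or circuit is easy to find.

Our main result (Theorem 8) rules out all of these together. If 3SAT needs time $2^{v^{1-o(1)}}$, then in every representation it is hard to find a hypothesis of $l^{2-\epsilon}$ bits that does noticeably better than guessing. This holds although the data are noise-free and the target is a monotone 1-decision list. Thus no Occam algorithm, whatever its hypotheses, can certify sample complexity $l^{2-\epsilon}\,\mathrm{polylog}\, n$ for decision lists (Corollary 9). The bound is tight for lists in which at most three rules apply to each example (Theorem 11).

Other worst-case lower bounds for lists and trees restrict the hypothesis class [1, 20], and some also need noisy labels [12]. Hirahara [16] proved NP-hardness of learning by arbitrary short programs. We take from him the idea of secret-sharing the label and hiding each share under a random key. His targets carry out a linear reconstruction of the secret, which a short decision list cannot do. Decision trees are hard to learn with hypotheses of any size under lattice assumptions [25]; for $k$-decision lists, Rivest's algorithm precludes such a result. Servedio [24] obtained cryptographic sample-size gaps for specially constructed classes of lists. Upper bounds in terms of $l$ appear in [8, 19]. We know of no earlier lower bound superlinear in $l$, for noise-free 1-decision lists, that holds for every hypothesis class.

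The proof has two new ingredients.

- A way of sharing a bit among three parties so that a decision list recovers it exactly, while a single share reveals exponentially little (Claim 5).
- An agreement theorem for *sets* of partial assignments, proved by tracking the entropy of a random walk (Theorem 2). It extends the approach of Dinur and Manurangsi [10] and is the source of the exponent 2.

We do not settle Blum's problem [4, 19] of whether $\mathrm{poly}(l,\log n)$ examples suffice for an efficient learner. We prove no exponent above 2. Apart from Corollary 13 on private learners, our bounds concern the size of the hypothesis and not the number of examples.

## 2 Learning Theory and Complexity Assumptions

We collect here the definitions and the known results that we use. Logarithms are base 2, and randomized algorithms have bounded two-sided error.

- A *$k$-decision list* of length $l$ is a sequence of rules $(t_1,c_1),\dots,(t_l,c_l)$, where $t_i$ is a conjunction of at most $k$ literals and $c_i\in\{0,1\}$. It outputs $c_i$ for the first satisfied $t_i$, and 0 if there is none. It is *monotone* if no literal is negated.
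- A *sample* is a sequence of labeled examples $(x,y)\in\{0,1\}^n\times\{0,1\}$. The *accuracy* of a function is the fraction of examples that it labels correctly. The *overlap* of a list on a sample is the largest number of its conjunctions that one example satisfies.
- A *representation* is any fixed rule assigning to each $n$ and each binary string a function $\{0,1\}^n\to\{0,1\}$. The string is a *hypothesis*, and its length is its *size*. The representation is *efficient* if hypotheses can be evaluated in polynomial time.

Circuits form an efficient representation. A circuit with $G$ gates of fan-in two has size $O(G\log(G+n))$, so our lower bounds also hold for the number of gates.

Fix a representation, a size bound $B=B(l,n)$ and an advantage $\eta=\eta(l)$. The problem $\mathrm{Fit}(B,\eta)$ is the following.

**Input:** A sample over $n$ variables and an integer $l\le n$.

**Accept** if the sample is consistent with a monotone 1-decision list of length $l$ and overlap 3.

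**Reject** if every hypothesis of size at most $B$ has accuracy at most $1/2+\eta$.

Our main assumption is the following.

**Hypothesis H.** For no $\delta>0$ can a randomized algorithm decide 3SAT on $v$ clauses in time $2^{O(v^{1-\delta})}$.

The randomized Exponential Time Hypothesis implies H, by the sparsification lemma [17].

Call a formula with $u$ clauses *$\beta$-far* if every assignment falsifies more than $\beta u$ of them. Its *degree* is the largest number of clauses containing one variable. *Randomized Gap-ETH* is a stronger assumption (see [10]). It says that for some constants $\beta,\delta,D>0$, no randomized $O(2^{\delta u})$-time algorithm distinguishes satisfiable from $\beta$-far 3CNF formulas of degree at most $D$.

A *projection game* is a bipartite multigraph with a left alphabet, a right alphabet, and on each edge a map from the first to the second. An assignment of symbols to vertices satisfies an edge if the map sends the left symbol to the right symbol. The *value* of the game is the largest fraction of edges that can be satisfied.

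**Theorem 1** *The following reductions exist.*

1. *[3, 9] For some constants $\beta\in(0,1)$ and $D$, a 3CNF formula with $v$ clauses can be mapped in polynomial time to one of degree at most $D$ with $u$ clauses, $v\le u\le v\,\mathrm{polylog}\, v$. Satisfiable formulas stay satisfiable, and unsatisfiable ones become $\beta$-far.*
2. *[11, 21] For every $\delta<1$, a 3CNF formula with $v$ clauses can be mapped in time $2^{\mathrm{polylog}\, v}$ to a biregular projection game of size $M\ge v$, counting edges and alphabets. Its value is 1 if the formula is satisfiable, and at most $2^{-\log^\delta M}$ otherwise.*

## 3 Non-approximability of Decision Lists by Arbitrary Hypotheses

We pass through a problem that we call *Triple Agreement*. An instance has $q$ *cells*, each with its own finite set of *views*, and a list of *tests*. A test names three distinct cells, in order, and gives a *projection* from the views of each of them to a common set.

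A *solution* picks one view from every cell so that in each test the three projections are equal. A set $S$ of views *hits* a test if it contains two views that lie in different cells of the test and have equal projections. An instance is *$(K,\gamma)$-sound* if every set of at most $K$ views hits at most a $\gamma$ fraction of the tests.

A solution will give a decision list of length about $q$. Soundness will exclude all hypotheses of $K$ bits. We therefore want $K$ close to $q^2$.

### 3.1 Non-approximability of Triple Agreement

Let $\varphi$ be a 3CNF formula with $u$ clauses and degree at most $D$. It has at most $3u$ variables. The construction has parameters $\alpha\in(0,1/2]$ and integers $s,g\ge2$. Put $p=g^s$.

- The cells are the $3p$ elements of $\{1,2,3\}\times\mathbb Z_p$.
- There are $p^2$ tests, namely $\big((1,i),(2,j),(3,i+j)\big)$ for $i,j\in\mathbb Z_p$. Two distinct cells lie together in at most one test.
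- Each cell $c$ receives a set $C_c$ of clauses and a set $W_c$ of variables. Every clause and every variable is included independently with probability $\alpha$. Let $V_c$ consist of $W_c$ and the variables occurring in $C_c$.
- The views of $c$ are the assignments to $V_c$ that satisfy $C_c$. In a test $(c,c',c'')$, a view is projected to its restriction to $V_c\cap V_{c'}\cap V_{c''}$.

If $\varphi$ is satisfiable, the restrictions of a satisfying assignment form a solution.

Random sets of clauses were used in this way by Dinur and Manurangsi [10], who analyzed pairwise tests with one view per cell. We must allow nearly $p$ views per cell. Keeping one of them at random would lose a factor of nearly $p^2$ in the fraction of tests hit, so we need a different argument.

**Theorem 2** *For all $s\ge2$, $\beta\in(0,1)$ and $D\ge1$ there is a constant $\rho\ge1$ with the following property. If*
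$$\alpha^{-\rho}\le g\le 2^{\alpha^\rho u},$$
*then with probability at least $0.99$ both of the following hold. Every $V_c$ has at most $12\alpha u$ elements. If $\varphi$ is $\beta$-far, the instance is $(g^{2s-2},1/g)$-sound.*

**Proof.** Set
$$d=32s,\qquad T=\Big\lceil\frac{8}{\alpha\beta}\Big\rceil,\qquad \theta=\frac{\beta}{DT^2},\qquad Q=\Big\lceil\frac{16}{\theta\alpha^d}\Big\rceil,\qquad f=dQ.$$
The numbers $T$, $1/\theta$ and $f$ are bounded by polynomials in $1/\alpha$ that depend only on $s,\beta,D$. Since $\alpha\le1/2$, we can choose $\rho$ so that the assumption on $g$ implies
$$d\ln(3p+1)\le\theta\alpha^d u/2\qquad\text{and}\qquad 16T^2(1+df)\le\sqrt g. \tag{1}$$
In particular $g\ge256$ and $\alpha\beta u\ge128\ln(3p+1)$.

**Claim 3** *With probability at least $0.99$:*

1. *$|V_c|\le12\alpha u$ for every cell $c$.*
2. *For any $T$ distinct cells, at most $\beta u/2$ clauses lie in none of their sets $C_c$.*
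3. *For every set $X$ of at least $\theta u$ variables there is a set $F$ of at most $f$ cells with this property: whenever $A$ is a set of at most $d$ cells disjoint from $F$, some $x\in X$ lies in $W_c$ for all $c\in A$.*

**Proof.** By the Chernoff bound, $|C_c|\le2\alpha u$ and $|W_c|\le6\alpha u$ for all $c$, except with probability $6pe^{-\alpha u/3}$. This gives item 1.

A union bound over the $T$ cells and the set of missed clauses shows that item 2 fails with probability at most
$$(3p)^T\,2^u\,e^{-\alpha\beta uT/2}\le2^ue^{-\alpha\beta uT/4}\le2^ue^{-2u}.$$

For item 3, call a set $A$ of at most $d$ cells *bad for $X$* if no $x\in X$ lies in $W_c$ for all $c\in A$. The empty set is not bad. A given $A$ is bad with probability at most $e^{-\theta\alpha^du}$, and disjoint sets are bad independently. By (1), the probability that some $X$ has $Q$ disjoint bad sets is at most
$$2^{3u}(3p+1)^{dQ}e^{-\theta\alpha^duQ}\le2^{3u}e^{-8u}.$$
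If this does not happen, let $F$ be the union of a maximal disjoint family of sets that are bad for $X$. Then $|F|\le f$, and every bad set meets $F$.

The three failure probabilities add up to less than $0.01$. ■

Assume the conclusions of Claim 3, and let $\varphi$ be $\beta$-far. Call two views *distant* if they give different values to at least $\theta u$ common variables. Then:

$(*)$ Among any $T$ views from distinct cells, some two are distant.

To see this, suppose that no two are. Fewer than $T^2\theta u/2=\beta u/(2D)$ variables then receive conflicting values, and these occur in fewer than $\beta u/2$ clauses. Take an assignment that follows the $T$ views wherever they do not conflict. It satisfies every clause that belongs to one of the $T$ sets $C_c$ and has no conflicting variable. By item 2 it falsifies at most $\beta u$ clauses, which is impossible.

Now suppose that a set $S$ of at most $g^{2s-2}$ views hits more than $p^2/g=g^{2s-1}$ tests. Form a graph on $S$ with one edge for each test that is hit, joining two views that witness the hit. There are more than $g|S|$ edges. Repeatedly deleting vertices of degree less than $g$ therefore leaves a nonempty graph of minimum degree at least $g$.

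Let each remaining vertex select $g$ of its edges. Consider the random walk that leaves each vertex along a uniformly chosen selected edge. Let $H_t$ be the least Shannon entropy of the position after $t$ steps, over all starting vertices.

**Claim 4** *$H_{t+1}\ge H_t+\frac14\log g$ for $0\le t<8s$.*

**Proof.** A step from a view in cell $c$ follows a test containing $c$. Say that the step *uses* the other two cells of this test. Distinct tests through $c$ have no other cell in common. Hence a step uses any given cell with probability at most $1/g$, and the $g$ selected neighbors of a vertex lie in distinct cells.

Fix a starting vertex with selected neighbors $\lambda_1,\dots,\lambda_g$. Let $\nu_a$ be the distribution of the position after $t$ steps from $\lambda_a$. We first show that
$$\sum_z\min\{\nu_a(z),\nu_b(z)\}\le df/g\qquad\text{if $\lambda_a,\lambda_b$ are distant.} \tag{2}$$

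Let $X$ be the set of variables on which $\lambda_a$ and $\lambda_b$ differ, and take $F$ from item 3. Suppose that a $t$-step walk from $\lambda_a$ and one from $\lambda_b$ use no cell of $F$ and end at the same view $z$. Together they use at most $4t\le d$ cells, so some $x\in X$ lies in $W_c$ for every used cell $c$. If the current view of either walk assigns $x$, then $x$ belongs to all three sets $V_c$ of the next test, so the next view gives $x$ the same value. By induction $z$ agrees on $x$ with both $\lambda_a$ and $\lambda_b$, a contradiction. Each walk uses a cell of $F$ with probability at most $tf/g$, and (2) follows.

Let $I$ be uniform in $\{1,\dots,g\}$ and let $Z$ be drawn from $\nu_I$. Then $Z$ is the position after $t+1$ steps. Put $w_z(a)=\Pr[I=a\mid Z=z]$. Call $a$ *light for $z$* if $w_z(a)\le g^{-1/2}$, and let $L(z)$ be the sum of $w_z(a)$ over the light $a$.

Let $\mathcal P$ be the set of ordered pairs $(a,b)$ such that $a=b$ or $\lambda_a,\lambda_b$ are distant. If $L(z)>0$, draw $T$ light indices independently, with probabilities proportional to $w_z$. By $(*)$ some two of the draws form a pair in $\mathcal P$. So two given draws do so with probability at least $1/T^2$. Therefore
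$$\frac{L(z)^2}{T^2}\le\sum_{\substack{(a,b)\in\mathcal P\\ a,b\text{ light}}}w_z(a)w_z(b)\le g^{-1/2}\sum_{(a,b)\in\mathcal P}\min\{w_z(a),w_z(b)\}.$$
Average over $Z$, using $\Pr[Z=z]\,w_z(a)=\nu_a(z)/g$. By (2) and (1),
$$\mathbf E\,L(Z)^2\le T^2g^{-1/2}\cdot\frac1g\Big(g+g^2\cdot\frac{df}{g}\Big)\le\frac1{16}.$$
So $I$ is light for $Z$ with probability $\mathbf E\,L(Z)\le1/4$.

For each $z$, fewer than $\sqrt g$ indices are not light. Conditioning on the bit that says whether $I$ is light gives
$$H(I\mid Z)\le1+\tfrac14\log g+\tfrac34\cdot\tfrac12\log g\le\tfrac34\log g,$$
because $\log g\ge8$. Finally,
$$H(Z)=H(Z\mid I)+\log g-H(I\mid Z)\ge H_t+\tfrac14\log g.\qquad■$$

Claim 4 gives $H_{8s}\ge2s\log g$. But the walk stays in $S$, so $H_{8s}\le\log|S|\le(2s-2)\log g$. This contradiction proves Theorem 2. ■

### 3.2 From Triple Agreement to 1-Decision Lists

We first share a bit among three parties. Each share is a number, and the bit is the parity of the smallest share. The geometric weights below are a dual form of the classical fact that decision lists need exponentially large linear threshold weights (see [2]). The link between such dual objects and secret sharing is developed in [6].

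**Claim 5** *Let $J\ge2$, and let $\mu(j)=2^j/(2^{J+1}-2)$ for $1\le j\le J$. There are distributions $P_0,P_1$ on $\{1,\dots,J\}^3$ such that:*

1. *Under $P_y$, the smallest coordinate is always congruent to $y$ modulo 2.*
2. *Under $P_1$ each coordinate has distribution $\mu$. Under $P_0$ it has distribution $\mu$ conditioned on not being 1.*

*In particular, the two distributions of a single coordinate are at total variation distance $\mu(1)=1/(2^J-1)$.*

**Proof.** For $1\le j<J$, give weight $2^j$ to each of the triples
$$(j,j+1,j+1),\qquad(j+1,j,j+1),\qquad(j+1,j+1,j).$$
Give weight $2^J$ to $(J,J,J)$. Let $P_y$ be proportional to these weights on the triples whose minimum has parity $y$.

Fix a coordinate and a value $j\ge2$. The coordinate equals $j$ in one triple with minimum $j$, of weight $2^j$. It also equals $j$ in two triples with minimum $j-1$, of total weight $2^j$. So the value $j$ has weight $2^j$ under each parity. The value 1 has weight 2 under parity 1 and weight 0 under parity 0. ■

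Take an instance of Triple Agreement with $q$ cells and set of views $\Lambda$, and an integer $N\ge\max\{q,|\Lambda|\}$. Let $K\ge1$ and $1/\gamma\ge10$ be integers. Put
$$J=\lceil\log(K/\gamma+1)\rceil,\quad R=(N2^J/\gamma^2)^2,\quad n=NRJ,\quad l=qJ,\quad m=3K/\gamma^2. \tag{3}$$
Note that $\sqrt R\ge1000$.

There is a variable $x_{\lambda,r,j}$ for each view $\lambda$, each $1\le r\le R$ and each $1\le j\le J$. Any remaining variables are always 0. A *key* is a map $\kappa:\Lambda\to\{1,\dots,R\}$. It defines a distribution $\mathcal D_\kappa$ on labeled examples $(x,y)$ as follows.

1. Choose a test $e$ and a label $y\in\{0,1\}$, uniformly and independently. The views in the three cells of $e$ are *active*.
2. For each value $\omega$ taken by the projections of $e$, independently draw a triple from $P_y$. An active view $\lambda$ that lies in the $i$th cell of $e$ and projects to $\omega$ receives the $i$th coordinate of that triple as its *share* $a_\lambda$.
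3. Give each active view a *block* $(b_{\lambda,1},\dots,b_{\lambda,R})$. Its entry in position $\kappa(\lambda)$ is $a_\lambda$. All other entries are drawn independently from $\mu$.
4. Set $x_{\lambda,r,j}=1$ exactly when $\lambda$ is active and $b_{\lambda,r}=j$.

Informally, a hypothesis can read the share of $\lambda$ only if it stores $\kappa(\lambda)$. A short hypothesis thus reads the shares of few views, and in a sound instance these say little about $y$. The next lemma makes this precise. Its first step is the standard restriction to a dense source [7, 13].

**Lemma 6** *Suppose that the instance is $(K,\gamma)$-sound, and let $h:\{0,1\}^n\to\{0,1\}$ be any function. The fraction of keys $\kappa$ with $\Pr_{\mathcal D_\kappa}[h(x)=y]>1/2+2\gamma$ is at most $R^{-K/2}$.*

**Proof.** Let $G$ be the set of these keys, and suppose that its density exceeds $R^{-K/2}$. Write $\kappa_S$ for the restriction of $\kappa$ to $S\subseteq\Lambda$. Choose an inclusion-maximal $S$ for which some value $z$ satisfies
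$$\Pr_{\kappa\in G}[\kappa_S=z]\ge R^{-|S|/2}.$$
The empty set qualifies, so $S$ exists. The left side is less than $R^{K/2-|S|}$, so $|S|<K$.

From now on let $\kappa$ be uniform among the keys in $G$ with $\kappa_S=z$. By maximality,
$$\Pr[\kappa_U=z']\le R^{-|U|/2}\qquad\text{for all }U\subseteq\Lambda\setminus S\text{ and all }z'. \tag{4}$$
Draw such a $\kappa$, and then an example from $\mathcal D_\kappa$. In this experiment $h$ is correct with probability greater than $1/2+2\gamma$. We show that this is impossible.

Fix $e$, $y$ and all shares. They are independent of $\kappa$. Let $E$ be the set of active views outside $S$. The blocks of views in $S$ are independent of those in $E$, because $\kappa_S$ is fixed. Let $\nu$ be the distribution on the blocks in $E$ under which all entries are independent draws from $\mu$. Relative to $\nu$, the true distribution of these blocks has density
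$$\psi(b)=\mathbf E_\kappa\prod_{\lambda\in E}\frac{\mathbf 1[b_{\lambda,\kappa(\lambda)}=a_\lambda]}{\mu(a_\lambda)}.$$

Expand $\mathbf E_\nu\psi^2$ using two independent copies $\kappa,\kappa'$. A view $\lambda$ contributes a factor 1 if $\kappa(\lambda)\ne\kappa'(\lambda)$, and a factor $1/\mu(a_\lambda)\le2^J$ otherwise. By (4) and (3),
$$\mathbf E_\nu\psi^2\le\sum_{U\subseteq E}2^{J|U|}\Pr[\kappa_U=\kappa'_U]\le\big(1+2^JR^{-1/2}\big)^N\le e^{\gamma^2}\le1+2\gamma^2.$$
By Cauchy–Schwarz, the blocks in $E$ are within total variation distance $\gamma$ of $\nu$. Replace them by a draw from $\nu$. This changes the success probability of $h$ by at most $\gamma$.

After the replacement, $x$ is generated from $e$, the shares of the active views in $S$, and independent randomness. Suppose that $S$ does not hit $e$. For each $\omega$, the active views of $S$ that project to $\omega$ then lie in a single cell, so they all hold the same coordinate of the triple for $\omega$. At most $K$ values $\omega$ occur, and their triples are independent given $y$. By Claim 5, the distributions of $x$ for $y=0$ and $y=1$ are within distance $K/(2^J-1)\le\gamma$. So on this test $h$ is correct with probability at most $1/2+\gamma/2$.

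At most a $\gamma$ fraction of the tests are hit by $S$, and these add at most $\gamma/2$. In the original experiment $h$ is therefore correct with probability at most $1/2+2\gamma$, a contradiction. ■

**Lemma 7** *Fix any representation. Choose a key $\kappa$ uniformly, and draw $m$ independent examples from $\mathcal D_\kappa$.*

1. *If the instance has a solution, there is a monotone 1-decision list of length $l$ that labels every example in the support of $\mathcal D_\kappa$ correctly, with overlap 3.*
2. *If the instance is $(K,\gamma)$-sound, then with probability at least $0.98$ every hypothesis of size at most $K$ has accuracy at most $1/2+3\gamma$ on the sample.*

**Proof.** Let $(\lambda_c)$ be a solution. For $j=1,\dots,J$ in this order, and for every cell $c$, write down the rule
$$\big(x_{\lambda_c,\kappa(\lambda_c),j},\ j\bmod2\big).$$
An example satisfies exactly three rules, one for each cell of its test. The three chosen views have the same projection, so their shares are the coordinates of one triple drawn from $P_y$. The list outputs the parity of the smallest of them, which is $y$.

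For item 2, there are fewer than $2^{K+1}$ hypotheses of size at most $K$. By Lemma 6, all of them are correct with probability at most $1/2+2\gamma$ under $\mathcal D_\kappa$, except for a $2^{K+1}R^{-K/2}<0.01$ fraction of keys. For each remaining key, Hoeffding's inequality bounds the probability that one of them has sample accuracy above $1/2+3\gamma$ by $2^{K+1}e^{-2\gamma^2m}=2^{K+1}e^{-6K}<0.01$. ■

The sample can be generated in time polynomial in $N$, $K$, $1/\gamma$ and the size of the instance. With fair coins, the required distributions can be sampled within their supports and with negligible statistical error, which we ignore.

### 3.3 The Lower Bounds

**Theorem 8** *Fix any representation, efficient or not, and any $\epsilon\in(0,1)$. There is a $\zeta>0$, depending only on $\epsilon$, such that no randomized polynomial-time algorithm solves:*

1. *$\mathrm{Fit}\big(l^{2-\epsilon}\,2^{\log^{1-\epsilon}n},\ l^{-\zeta}\big)$, assuming Hypothesis H;*
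2. *$\mathrm{Fit}\big(l^{2-\epsilon}\,n^{\xi(n)},\ l^{-\zeta}\big)$, for any function $\xi(n)\to0$, assuming randomized Gap-ETH;*
3. *$\mathrm{Fit}\big(l\,2^{\log^{1-\epsilon}n},\ \epsilon\big)$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPTIME}[2^{\mathrm{polylog}\, n}]$.*

**Proof.** Let $s=\lceil3/\epsilon\rceil$ and $\zeta=1/(2s)$.

For items 1 and 2, we start with a bounded-degree formula with $u$ clauses that is either satisfiable or $\beta$-far. Take $\rho$ from Theorem 2. Let $\alpha$ be a power of $1/2$, chosen below, and let $g=2^{\lfloor\alpha^\rho u\rfloor}$. Build the instance of Section 3.1, giving up if some $|V_c|$ exceeds $12\alpha u$. Apply Lemma 7 with
$$N=3p\,2^{\lceil12\alpha u\rceil},\qquad K=g^{2s-2},\qquad\gamma=1/g.$$

Both choices of $\alpha$ will make $\log g\ge u^{\Omega(1)}$ and $\alpha^{-\rho}\le u$ for large $u$, so Theorem 2 applies. Since $\log g\le\alpha u$, both $n$ and the running time are $2^{O(\alpha u)}$, with a constant independent of $\alpha$. By (3),
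$$l=3pJ=g^{s+o(1)},\qquad m=3p^2\le l^2. \tag{5}$$
Hence $3\gamma\le l^{-\zeta}$ for large $u$. Also, since $s\epsilon\ge3$,
$$l^{2-\epsilon}\le g^{2s-3+o(1)}=K/g^{1-o(1)}.$$

It follows that whenever $B\le l^{2-\epsilon}g^{o(1)}$, with probability at least $0.9$ we obtain an instance of $\mathrm{Fit}(B,l^{-\zeta})$ that must be accepted if the formula is satisfiable and rejected if it is $\beta$-far. A polynomial-time algorithm for Fit then tells the two cases apart in time $2^{O(\alpha u)}$.

*Item 1.* Obtain the formula from item 1 of Theorem 1, and choose $u^{-\epsilon/(2\rho)}\le\alpha<2u^{-\epsilon/(2\rho)}$. Then $\log g\ge u^{1-\epsilon/2}-1$, while $\log n\le u$ for large $u$. So $2^{\log^{1-\epsilon}n}=g^{o(1)}$. The total time is $2^{O(u^{1-\epsilon/(2\rho)})}\le2^{O(v^{1-\epsilon/(4\rho)})}$, contradicting H.

*Item 2.* Let $\alpha$ be a constant so small that the total time is below the bound in Gap-ETH. Then $\log g$ and $\log n$ are both $\Theta(u)$, so $n^{\xi(n)}=g^{o(1)}$.

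*Item 3.* Take the projection game from item 2 of Theorem 1 with $\delta=1-\epsilon/2$, and let $U$ be its set of left vertices. Now put $g=\lfloor2^{(\log^\delta M)/6}\rfloor$, so that the value is either 1 or at most $g^{-6}$.

The cells are the elements of $U\times\{1,2,3\}$, and the views of each cell are the left symbols. There is one test for each ordered triple of edges, repetitions allowed, that have a common right endpoint. If the left endpoints are $w_1,w_2,w_3$, the test has cells $(w_1,1),(w_2,2),(w_3,3)$, and its projections are the maps on the three edges. An assignment of value 1 gives a solution.

Suppose that the value is at most $g^{-6}$, and let $S$ have at most $K=g|U|$ views. Call a cell *crowded* if it contains more than $g^2$ views of $S$. There are at most $|U|/g$ crowded cells. By biregularity each cell lies in a $1/|U|$ fraction of the tests, so at most a $1/g$ fraction of the tests contain a crowded cell.

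Fix positions $i\ne j$. Let $\tau$ be the fraction of tests that are hit through uncrowded cells in these two positions. Give each left vertex $w$ a random view of $S$ from the cell $(w,i)$. Let each right vertex pick a random incident edge, with left endpoint $w'$, and take the projection of a random view of $S$ from $(w',j)$. Where no such view exists, use an arbitrary symbol. The expected fraction of satisfied edges is at least $\tau/g^4$, so $\tau\le g^{-2}$.

Thus $S$ hits at most a $1/g+3/g^2$ fraction of the tests. For large $v$ the instance is $(K,\gamma)$-sound with $\gamma=1/\lceil10/\epsilon\rceil$. Lemma 7 now gives a sample with $n\le M^{O(1)}$ and $J=O(\log M)$. So $K/l=g/(3J)\ge2^{\log^{1-\epsilon}n}$ for large $v$, and $3\gamma\le\epsilon$. An algorithm for Fit would decide 3SAT in randomized time $2^{\mathrm{polylog}\, v}$. ■

A 1-decision list is a $k$-decision list for every $k\ge1$. We obtain the following limit on Occam algorithms.

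**Corollary 9** *Assume H. Fix $k\ge1$, an efficient representation, $\delta<1$, and $a,b\ge0$ with $a+2b<2$. No randomized polynomial-time algorithm, given $l$ and $m$ examples consistent with a $k$-decision list of length $l$, finds a hypothesis of size $O(l^am^b2^{\log^\delta n})$ and accuracy at least $0.51$. This holds even if the list is a monotone 1-decision list of overlap 3.*

**Proof.** Choose $\epsilon\in(0,1)$ with $2-\epsilon>a+2b$ and $1-\epsilon>\delta$. Consider the samples built for item 1 of Theorem 8. By (5), $m\le l^2$, and $l$ tends to infinity. So the promised size is eventually at most $l^{2-\epsilon}2^{\log^{1-\epsilon}n}$, and $l^{-\zeta}<0.01$. Run the algorithm for its allotted time, and check the size and accuracy of its output. This solves Fit on these samples. ■

Occam's razor turns consistent hypotheses of size $l^am^b$, $b<1$, into sample complexity about $l^{a/(1-b)}$ at fixed accuracy. The condition $a+2b<2$ says exactly that this exponent is below 2. For $k$-DNF the exponent 1 is attained [15].

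Running a learner on the uniform distribution over a sample gives the corresponding statement for PAC learning.

**Corollary 10** *Assume H, and fix $k\ge1$, $\epsilon\in(0,1)$ and an efficient representation. No polynomial-time algorithm PAC-learns $k$-decision lists of length $l$, even to error $0.49$, with hypotheses of size at most $l^{2-\epsilon}2^{\log^{1-\epsilon}n}$. The learner may draw any polynomial number of examples.*

## 4 A Matching Upper Bound for Lists of Overlap Three

We now show that the exponent 2 cannot be raised for the lists used in Theorem 8. The algorithm is confidence-rated boosting [23] over conjunctions of at most $2k$ literals. The point is that small overlap gives a quadratic threshold representation in which each example activates few terms.

**Theorem 11** *Fix $k$. Given $m\ge2$ examples over $n\ge2$ variables that are consistent with a $k$-decision list of length $l\ge1$ and overlap at most 3, a deterministic polynomial-time algorithm finds a consistent hypothesis of size $O(l^2\log m\log n)$. The hypothesis is the sign of a weighted sum of conjunctions.*

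**Proof.** Write the labels $y$ and the constants $c_i$ as $\pm1$, so that the default output is $-1$. Regard conjunctions as 0-1 functions. We may assume that no conjunction is repeated, so $l\le n^{O(k)}$. Let
$$F=\sum_ic_it_i+\sum_{i<j}(c_i-c_j)\,t_it_j.$$
On an example satisfying no rule, $F=0$. If it satisfies only rule $i$, then $F=c_i$. If it satisfies rules $i<j$, then $F=2c_i$. If it satisfies rules $i<j<h$, then $F=3c_i+c_j-c_h$. In every case $y(2F-1)\ge1$.

The expression $2F-1$ is a sum of at most $2l^2$ conjunctions, including the empty one. Each has at most $2k$ literals and a coefficient of absolute value at most 4. Each example satisfies at most 7 of them.

For a distribution on the sample and a conjunction $t$, put $p_t=\mathbf E[t]$ and $e_t=\mathbf E[yt]$. Summing over the conjunctions of $2F-1$ gives $\sum|e_t|\ge1/4$ and $\sum p_t\le7$. By Cauchy–Schwarz, $\sum e_t^2/p_t\ge1/112$, where terms with $p_t=0$ are omitted. Hence, for every distribution, some conjunction of at most $2k$ literals satisfies
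$$e_t^2/p_t\ge1/(224\,l^2). \tag{6}$$

The algorithm keeps a sum $\Phi$, initially 0, and a weight on each example, initially 1. In each round it normalizes the weights and finds, by exhaustive search, a conjunction $t$ of at most $2k$ literals that maximizes $e_t^2/p_t$. It takes the number $a=\pm2^{-i}$ that has the sign of $e_t$ and satisfies
$$\frac{|e_t|}{4p_t}<|a|\le\frac{|e_t|}{2p_t}.$$
It adds $at$ to $\Phi$, and multiplies the weight of each example $(x,y)$ by $1-ay\,t(x)+a^2t(x)$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, the unnormalized weight of $(x,y)$ is always at least $e^{-y\Phi(x)}$. By (6), each round multiplies the total weight by
$$1-ae_t+a^2p_t\le1-\frac{e_t^2}{8p_t}\le1-\frac1{1792\,l^2}.$$
After $O(l^2\log m)$ rounds the total weight is below 1, and the algorithm stops. Then $y\Phi(x)>0$ on every example.

We have $|a|>e_t^2/(4p_t)\ge1/(896\,l^2)$, so each round is described by $O(\log n)$ bits. All weights are rationals of polynomial length. ■

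Under H, Corollary 9 and Theorem 11 determine the exponent for lists of overlap 3. The best hypothesis size attainable in polynomial time is $l^2$, up to a factor $l^{o(1)}$ and factors polylogarithmic in $m$ and $n$.

## 5 Decision Trees and Private Learners

A 1-decision list of length $l$ is a decision tree with $l+1$ leaves. Corollary 9 therefore gives the following.

**Corollary 12** *Assume H, and fix $\epsilon\in(0,1)$ and an efficient representation. No randomized polynomial-time algorithm, given a sample consistent with a decision tree of $l$ leaves, finds a hypothesis of size at most $l^{2-\epsilon}2^{\log^{1-\epsilon}n}$ and accuracy at least $0.51$.*

Lemma 6 applies to every fixed function, however long its description. It therefore also bounds the number of examples needed by learners whose output depends weakly on their input. Call a learner *purely private* if replacing one example, in any sample, changes the probability of each set of outputs by a factor of at most $e$. Without a time bound, such a learner needs only $O(l\log n)$ examples for 1-decision lists of length $l$, at constant error and confidence [18].

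**Corollary 13** *Assume H, and fix $\epsilon\in(0,1)$ and an efficient representation. No purely private polynomial-time algorithm learns 1-decision lists of length $l$, to error $1/4$ with probability $2/3$, from at most $l^{2-\epsilon}2^{\log^{1-\epsilon}n}$ examples. The size of its hypothesis is not restricted.*

**Proof.** Use the construction for item 1 of Theorem 8. For large inputs the learner asks for at most $K$ examples. Choose $\kappa$ uniformly, run the learner on examples from $\mathcal D_\kappa$, and estimate the accuracy of its output on fresh examples.

If the instance has a solution, then by Lemma 7 the output is correct on at least $3/4$ of $\mathcal D_\kappa$ with probability at least $2/3$.

Suppose that the instance is sound. Call a hypothesis *good for $\kappa$* if it is correct on more than $1/2+2\gamma$ of $\mathcal D_\kappa$. If the learner is run on a fixed sample of the same length, its output is independent of $\kappa$. By Lemma 6 it is then good for $\kappa$ with probability at most $R^{-K/2}$. Passing to the real sample replaces at most $K$ examples. So the real output is good for $\kappa$ with probability at most $e^KR^{-K/2}<0.01$.

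Since $\gamma$ tends to 0, the estimate separates the two cases. The running time is the same as in item 1 of Theorem 8, contradicting H. ■
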